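\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\pr}[1]{\mathsf{#1}}
\newcommand{\kw}[1]{\mathbf{#1}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title{The Exact Reach of Relational Contracts\\ on Reordered Array Summations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Product programs and relational contracts are used to prove programs equivalent
without specifying what each one computes. We determine exactly when they succeed
on two recursive programs that add up the same cells of a read-only array, each
cell once, with control flow and addresses independent of the data. Assertions
may combine first-order linear arithmetic over the array with arbitrary
quantifier-free predicates. Contracts may have any arity. They are applied to
calls that occur in the runs, and proved by any well-founded induction that does
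not depend on the data. A product proof exists if and only if the two reading
orders stay within bounded distance. A contract proof exists if and only if the
two call trees, glued along the cells, have bounded treewidth. If we may also run
terminating auxiliary summations that read each cell a bounded number of times, a
contract proof exists if and only if the reordering avoids some permutation
pattern. Hence contracts are strictly stronger than products on loop nests of this
class, but incomparable with them under recursion. With auxiliary runs, the only
remaining obstruction is to contain arbitrarily large loop interchanges.
\end{abstract}

\section{Introduction}

A relational property~\cite{Benton} constrains several executions at once, the
basic case being the equivalence of two programs. One can prove it by giving each
program a full functional specification, but relational methods exist to avoid
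that work. A \emph{product program}~\cite{BCK,Shemer} interleaves the executions
and maintains a coupling invariant. A \emph{relational contract}~\cite{BKPL,HKLR}
links several procedure calls and serves as a lemma in the proof of other
contracts. Blatter, Kosmatov, Prevosto and Le Gall~\cite{BKPL} give a verification
condition generator (VCGen) for contracts of arbitrary arity. It tracks the calls
made by the bodies under verification, and makes each contract available on every
suitable tuple of tracked calls.

\paragraph{Motivation.}
That work establishes soundness and closes with two directions. Its authors expect
that suitable relational annotations will make product constructions unnecessary
for loops. They also propose to use termination to make contracts more modular.
Both directions raise the question of what contracts can prove when no functional
specification is available. A negative answer must rule out all contracts of all
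arities, and a comparison with products must cover all interleavings.

We answer the question for reorderings of a sum. Every such reordering is correct,
so a failure to prove one is due entirely to the method.

\begin{figure}[tb]
\[
\begin{array}{ll}
\pr{up}(n,i): & \kw{if}\ i<n\ \kw{then}\ \{\,s:=s+A[i];\ \kw{call}\ \pr{up}(n,i+1)\,\}\\
\pr{down}(n,i): & \kw{if}\ i<n\ \kw{then}\ \{\,s:=s+A[n-1-i];\ \kw{call}\ \pr{down}(n,i+1)\,\}\\
\pr{halves}(a,b): & \text{if $b-a<2$, add the cells of $[a,b)$; else recurse on 2 parts}\\
\pr{thirds}(a,b): & \text{if $b-a<3$, add the cells of $[a,b)$; else recurse on 3 parts}\\
\pr{rows}(n): & \kw{for}\ i<n\ \kw{do}\ \kw{for}\ j<n\ \kw{do}\ s:=s+A[in+j]\\
\pr{cols}(n): & \kw{for}\ j<n\ \kw{do}\ \kw{for}\ i<n\ \kw{do}\ s:=s+A[in+j]
\end{array}
\]
\centering
\begin{tabular}{l|c|c|c}
Equivalence & \ Product\ & \ Contracts\ & \ Contracts and auxiliary runs\\ \hline
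$\pr{halves}\sim\pr{up}$ & yes & yes & yes\\
$\pr{up}\sim\pr{down}$ & no & yes & yes\\
$\pr{halves}\sim\pr{thirds}$ & yes & no & yes\\
$\pr{halves}\sim\pr{thirds}$ run right to left\ & no & no & yes\\
$\pr{rows}\sim\pr{cols}$ & no & no & no
\end{tabular}
\caption{Summation programs, and the existence of proofs in the sense of
Section~\ref{sec:methods}. The first two programs start at $(n,0)$ and the next
two at $(0,n)$. The parts are consecutive intervals whose lengths differ by at
most one.}
\label{fig:ex}
\end{figure}

\begin{example}[reorderings]\label{ex:intro}
Consider the programs of Fig.~\ref{fig:ex}. Procedures $\pr{halves}$ and
$\pr{thirds}$ read the same cells in the same order, so a product proves them
equivalent by keeping the accumulators equal. We will show that no set of
contracts does so, although contracts prove each of them equivalent to $\pr{up}$.
For $\pr{up}$ and $\pr{down}$ the situation is reversed. Neither method proves the
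interchange of $\pr{rows}$ into $\pr{cols}$, even with the help of finitely many
intermediate traversals.\qed
\end{example}

\paragraph{Approach.}
We allow the prover more than the VCGen of~\cite{BKPL} does: the calls in a
contract need not be unfolded in lockstep. Our lower bounds cover both rules,
while our constructions use the extra freedom. For the lower bounds we show that,
on an array of widely separated numbers, an assertion detects small changes in
only boundedly many cells, whatever its linear quantifiers. A proof then yields a
way to win a pebble game on the call trees. For the upper bounds we use contracts
stating that the increments of a few calls cancel. Such contracts can keep a run
in reserve and search it again for a call that they need, which a product cannot
do.

\paragraph{Contributions.}
We consider two programs that sum the same cells of a read-only array, each cell
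once, with control and addresses depending only on index parameters. Assertions
may use linear quantifiers and arbitrary quantifier-free predicates. Contracts
apply to tracked calls, under any well-founded induction on the indices. In this
setting we prove three characterizations.
\begin{itemize}
\item A product proof exists if and only if the number of cells read by just one
program, after equally many reads, is bounded (Theorem~\ref{th:prod}).
\item A contract proof exists if and only if the glued call trees have bounded
treewidth (Theorem~\ref{th:tw}). The contracts can then be taken to be linear
equations guarded by computable index conditions, with arity linear in the
treewidth.
\item With terminating auxiliary summations that read each cell a bounded number
of times, a contract proof exists if and only if the reordering avoids a
permutation pattern (Theorem~\ref{th:aux}).
\end{itemize}
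For this class, the expectation of~\cite{BKPL} is therefore correct for loop nests
under the more liberal induction, and does not extend to recursion. Termination of
auxiliary runs strictly increases the power of contracts, and
Theorem~\ref{th:aux} says by how much.

\paragraph{Outline.}
Section~\ref{sec:lang} defines programs and assertions, and
Section~\ref{sec:methods} the proof methods. Section~\ref{sec:local} proves the
locality of assertions. Sections~\ref{sec:prod}, \ref{sec:contracts}
and~\ref{sec:aux} establish the three characterizations. Related work is discussed
in Section~\ref{sec:related}, and Section~\ref{sec:concl} concludes.

\section{Syntax and Semantics of Summation Programs}\label{sec:lang}

\subsection{Programs and Reorderings}

A \emph{summation program} has a global accumulator $s\in\N$, a read-only array
$A:\N\to\N$, and finitely many procedures. Their parameters are natural numbers,
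called \emph{indices}. Bodies are given by
\[
c ::= \kw{skip}\mid s:=s+A[e]\mid \kw{call}\ p(e_1,\dots,e_l)\mid c;c\mid
\kw{if}\ b\ \kw{then}\ c\ \kw{else}\ c,
\]
where $e,e_i$ and $b$ are total computable functions and predicates of the
indices. Loops are written as tail-recursive procedures.

A \emph{call} is a procedure name with values for its indices. It executes a
sequence of \emph{statements}, each a read of a cell or another call, and this
sequence depends only on the call. We fix a bound $d\ge2$ on its length. A
terminating call unfolds into a finite \emph{call tree}, whose nodes are labelled
by calls. A cell is read \emph{by} a node if one of the node's statements reads
it, and \emph{below} a node if it is read by the node or by a descendant. Each
program has a main procedure $c$ with one index, and we require that $c(n)$
terminates for all $n>0$. For programs $c_1,c_2,\dots$, we write $T_j(n)$ for the
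call tree of $c_j(n)$ and $\rho_j$ for its root.

\begin{definition}[Reordering]
A program $c$ is a \emph{traversal} if, for each $n>0$, the run $c(n)$ reads at
least one cell, reads no cell twice, and makes no call twice. A \emph{reordering}
is a pair $(c_1,c_2)$ of traversals that read the same cells for each $n>0$.
\end{definition}

Three objects are attached to a reordering and a size $n$.
\begin{itemize}
\item The \emph{lag} is $\max_t|X_1(t)\sd X_2(t)|$, where $X_j(t)$ is the set of
the first $t$ cells read by $c_j(n)$.
\item The \emph{graph} $G_n$ is the disjoint union of $T_1(n)$ and $T_2(n)$, with
one more edge for each cell, joining the two nodes that read it. It is connected.
\item The \emph{permutation} $\pi_n$ sends the position of each cell in the first
reading order to its position in the second.
\end{itemize}
A \emph{pattern} of $\pi_n$ is the permutation obtained in the same way from a
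subset of the cells. The reordering \emph{avoids a pattern} if some permutation is
a pattern of no $\pi_n$. The word ``bounded'' always means bounded independently
of $n$.

\subsection{Assertions}

An assertion speaks about index variables $\bar\imath$, accumulator variables, and
the array. A \emph{term} is an accumulator variable, an expression
$f(\bar\imath)$, or a read $A[f(\bar\imath)]$. Here $f$ is any function, not
necessarily computable.

\begin{definition}[Assertion]
An \emph{assertion} is a Boolean combination of formulas of two kinds, each
applied to a tuple of terms:
\begin{enumerate}
\item[(a)] arbitrary relations on $\N$;
\item[(b)] first-order formulas over $(\N,0,1,+,<,A)$, with any number of
quantifiers over $\N$.
\end{enumerate}
It is \emph{simple} if it is a Boolean combination of computable conditions on the
indices and of linear equations between accumulators and cells at computable
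addresses.
\end{definition}

Some restriction on assertions is unavoidable. If quantified variables could be
multiplied, G\"odel coding would define the sum computed by any call, and
functional contracts would prove every reordering.

\section{Methods for Relational Verification}\label{sec:methods}

Let $(c_1,c_2)$ be a reordering. A proof may involve further programs
$c_3,\dots,c_m$. We call these \emph{auxiliary} if there is a constant $r$ such
that none of their runs reads a cell more than $r$ times. Unless auxiliary runs
are mentioned, $m=2$. The \emph{goal} is the following property of runs
$c_j(n_j)$ on a common array, with initial accumulators $s_j$ and final
accumulators $s_j'$:
\begin{equation}\label{eq:goal}
n_1=\dots=n_m>0\ \wedge\ s_1=\dots=s_m\ \Rightarrow\ s_1'=s_2'.
\end{equation}
Since the auxiliary runs terminate, (\ref{eq:goal}) implies that $c_1$ and $c_2$
are equivalent. This is the projection principle of~\cite{DFD}. In particular,
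auxiliary runs allow reasoning by transitivity.

\subsection{Contract Proofs}

A \emph{record} is a triple $(u,s,s')$ made of a call and two accumulator values.
Its \emph{increment} is $s'-s$. A \emph{contract} of arity $k$ consists of a name,
a sequence of $k$ procedures, and an assertion about $k$ records of these
procedures and the array. An \emph{instance} is a contract together with $k$
terminating calls to its procedures.

\begin{definition}[Contract proof]\label{def:cp}
A \emph{contract proof} is a finite set $\Gamma$ of contracts that contains the
goal, together with a well-founded relation $\prec$ on instances, such that each
instance $\iota=(C,u_1,\dots,u_k)$ satisfies the following verification condition.

Take any array. Execute the body of each $u_j$ from any accumulator value, letting
each callee return any value. The resulting records of the $u_j$ and of their
callees are \emph{tracked}. Assume that each contract of $\Gamma$ holds on each
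tuple of tracked records, repetitions allowed, whose instance is $\prec\iota$.
Then $C$ holds on the records of $u_1,\dots,u_k$.
\end{definition}

By induction along $\prec$, all the contracts then hold of actual runs.

The method of~\cite{BKPL} is the case where only the records of the callees are
used, and $\prec$ compares the greatest height of the calls. We read its
tracked-call predicate as an uninterpreted relation, as a solver does. Two other
differences are inessential. First, each run there has its own memory; we consider
the case where the arrays are equal. Second, indices there would be global
variables; their final values are functions of the initial ones, so our terms can
express them.

Definition~\ref{def:cp} also allows a call to be kept, or duplicated, while others
are unfolded. Induction with such selective unfolding is used in~\cite{Unno}.

\subsection{Product Proofs}

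A \emph{product state} consists of an index $n>0$, an array, and for each run its
accumulator $s_j$ and the number $t_j$ of statements it has started. We treat the
$t_j$ as indices. The whole control state of run $j$, including its stack, is a
function of $(n,t_j)$ and is thus available to assertions. A \emph{successor} is
obtained by advancing a nonempty set of unfinished runs by one statement each.

\begin{definition}[Product proof]
A \emph{product proof} is an assertion $I$ on product states such that:
\begin{enumerate}
\item $I$ holds when all $t_j$ are $0$ and all accumulators are equal;
\item $I$ implies $s_1=s_2$ when all runs are finished;
\item every other state satisfying $I$ has a successor satisfying $I$.
\end{enumerate}
\end{definition}

The interleaving is unrestricted and may depend on the data.

\section{Locality of Assertions}\label{sec:local}

We begin with a back-and-forth lemma in the style of Ferrante and
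Rackoff~\cite{FR}. We include the proof because the constant must not depend on
the number of variables.

The \emph{weight} of an integer linear form $\lambda_0+\sum_i\lambda_ia_i$ is
$|\lambda_0|+\sum_i|\lambda_i|$. For finite families $a,a'$ of natural numbers
with the same index set, write $a\equiv_\kappa a'$ if
$a_i\equiv a_i'\pmod{\kappa!}$ for all $i$, and every form of weight at most
$\kappa$ has the same sign ($-$, $0$ or $+$) on $a$ and $a'$.

\begin{lemma}\label{lem:ef}
For each $\kappa\ge1$ there is $\kappa'$ with the following property, for families
of any size. If $a\equiv_{\kappa'}a'$ and $x\in\N$, then
$(a,x)\equiv_\kappa(a',x')$ for some $x'\in\N$.
\end{lemma}

\begin{proof}
Let $L=\kappa!$ and $\kappa'=2L\kappa+L^2$. Let $F$ be the set of forms in $a$ of
weight at most $L\kappa$. A form of weight at most $\kappa$ that involves $x$ is a
nonzero rational multiple of $Lx-u$ for some $u\in F$. So it suffices to find
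$y\equiv Lx\pmod{L^2}$ such that $y-u(a')$ and $Lx-u(a)$ have the same sign for
all $u\in F$. Indeed, $0\in F$ then gives $y\ge0$, and we can take $x'=y/L$.

Choose $t\in F$ with $t(a)\le Lx$ and $t(a)$ maximal. Put $e=Lx-t(a)$. If $e=0$,
let $e'=0$. Otherwise let $e'\in[1,L^2]$ be congruent to $e$ modulo $L^2$, so that
$e'\le e$. By maximality, $t(a)+e'$ and $Lx$ compare in the same way with every
$u(a)$. Each form $t+e'-u$ has weight at most $\kappa'$, and $L^2$ divides
$\kappa'!$. Hence $y=t(a')+e'$ is as required.\qed
\end{proof}

For integers $M,D$, a map $\varepsilon:[0,M)\to\Z$ and a large integer $B$, define
\[
A_\varepsilon(x)=B^{x+1}+D\,\varepsilon(x)\quad(x<M),\qquad
A_\varepsilon(x)=0\quad(x\ge M).
\]

\begin{lemma}[Locality]\label{lem:local}
For every finite set of assertions there are $D,w\ge1$ with the following
property. Fix an assertion $\varphi$ in the set, values for its indices, and $M$.
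Give each accumulator variable the value $g_j(B)$, where $g_j$ is an integer
polynomial with positive leading coefficient. Then there is a set $P$ of at most
$w$ cells such that, if $\varepsilon$ and $\varepsilon'$ agree on $P$, then
$\varphi$ has the same truth value on $A_\varepsilon$ and $A_{\varepsilon'}$ for
all large $B$.
\end{lemma}

We call $P$ the set of \emph{pinned} cells.

\begin{proof}
Put in $P$ the addresses below $M$ of all reads that occur as terms. This settles
the formulas of kind (a).

Consider a formula of kind (b), rewritten so that its atoms have the forms $x=0$,
$x=1$, $x=y$, $x<y$, $x+y=z$ and $A(x)=y$. Let $a$ be the family made of the
values of its free variables, the numbers $0,\dots,M$, and the entries
$A(0),\dots,A(M-1)$. For arrays that vanish from $M$ on, each atom is determined
by the signs of forms of weight at most $3$ in this family. For $A(x)=y$, use
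$x-j$, $y-A(j)$, $x-M$ and $y$. By Lemma~\ref{lem:ef} and induction on the
formula, its truth value is invariant under $\equiv_\kappa$, for some $\kappa$
that depends only on the formula. Take one $\kappa$ for all the formulas involved,
and put $D=\kappa!$.

The families given by $A_\varepsilon$ and $A_{\varepsilon'}$ are congruent modulo
$D$. A form of weight at most $\kappa$ in them has the value
\[
\lambda+\sum_j\alpha_jg_j(B)+\sum_{x<M}\beta_x\bigl(B^{x+1}+D\varepsilon(x)\bigr),
\qquad \sum_j|\alpha_j|+\sum_x|\beta_x|\le\kappa,
\]
where $\lambda$ depends on neither $B$ nor $\varepsilon$. If this polynomial in
$B$ is not constant, its sign for large $B$ does not depend on $\varepsilon$. If
it is constant, then $-\beta_x$ is the coefficient of $B^{x+1}$ in
$\sum_j\alpha_jg_j$, so $\alpha$ determines $\beta$. With $h$ accumulator
variables there are at most $(2\kappa+1)^h$ vectors $\alpha$. Each contributes at
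most $\kappa$ cells with $\beta_x\ne0$, and we add these cells to $P$.

If $\varepsilon$ and $\varepsilon'$ agree on $P$, the two families are now
$\equiv_\kappa$-equivalent for all large $B$. The bound on $|P|$ depends only on
the assertions.\qed
\end{proof}

\section{Verification by Product Programs}\label{sec:prod}

\begin{theorem}[Products]\label{th:prod}
A reordering has a product proof if and only if its lag is bounded. In that case
it has one with a simple assertion. Auxiliary runs do not change this criterion.
\end{theorem}

\begin{proof}
Write $X_j$ for the set of cells that run $j$ has read in a given state. If the
lag is bounded, the following is a simple assertion:
\[
|X_1|=|X_2|\ \wedge\
s_1+\sum_{x\in X_2\setminus X_1}A[x]=s_2+\sum_{x\in X_1\setminus X_2}A[x].
\]
If the next statement of some run is a call, advance that run alone. Otherwise
both runs are finished or both are about to read, and in the latter case we
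advance both. This gives a product proof.

Conversely, let $I$ be a product proof, possibly with auxiliary runs. Take $D,w$
from Lemma~\ref{lem:local}. Fix $n$, and let $M$ exceed every address read. Start
with the array $A_0$ and all accumulators equal to $B^{M+1}$. For each $B$ there
is a path to a final state along which $I$ holds. There are finitely many
interleavings, so one of them serves for infinitely many $B$.

Consider a state on this path. Its accumulators are polynomials in $B$. Suppose
that some $x\in X_1\sd X_2$ is not pinned. For a suitable large $B$, the assertion
$I$ still holds after we add $D$ to cell $x$ and leave the accumulators unchanged.
Continue from there to a final state satisfying $I$. Exactly one of the first two
runs reads the new value, so $s_1-s_2=\pm D$ at the end, a contradiction.

Thus $|X_1\sd X_2|\le w$ along the path. In particular $|X_1|$ and $|X_2|$ differ
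by at most $w$, so $|X_1(t)\sd X_2(t)|\le2w$ for $t=|X_1|$. Every value of $t$
occurs along the path, so the lag is at most $2w$.\qed
\end{proof}

\section{Modular Verification by Relational Contracts}\label{sec:contracts}

\subsection{An Obstruction to Contract Proofs}

Fix $n$ and programs $c_1,\dots,c_m$. The \emph{unknowns} are the nodes of their
call trees and the cells they read. The \emph{equation} of a node says that its
value is the sum of the values of its children and of the cells read by it, with
multiplicity. The next definition is the usual notion of a winning strategy in the
existential pebble game~\cite{KV,AD}.

\begin{definition}[Strategy]
A \emph{$K$-strategy} is a nonempty family $H$ of partial maps from unknowns to
$\Z$, with domains of size at most $K$, such that every $h\in H$ satisfies:
\begin{enumerate}
\item[(S1)] all restrictions of $h$ are in $H$;
\item[(S2)] $h$ extends, within $H$, to any larger domain of size at most $K$;
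\item[(S3)] $h$ satisfies each equation whose unknowns all lie in its domain;
\item[(S4)] $h(\rho_1)\ne h(\rho_2)$ if both are defined.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:game}
If there is a contract proof, possibly with auxiliary runs, then there is $K$ such
that no size $n$ admits a $K$-strategy.
\end{lemma}

\begin{proof}
Let $(\Gamma,\prec)$ be the proof and $k$ its greatest arity. Take $D,w$ from
Lemma~\ref{lem:local}. A verification condition has at most $k(d+1)$ tracked
records. So there are at most $p=|\Gamma|\,(k(d+1))^k$ ways to apply a contract to
a tuple of them. Put $K=k(d+1)+(p+1)w$, and suppose that $H$ is a $K$-strategy
for some $n$.

Let $M$ exceed every address read. All maps $\varepsilon$ below vanish on unread
cells, and we omit those cells from pinned sets. For a node $v$, let $W(v)$ be the
sum of $B^{x+1}$ over all reads of cells $x$ below $v$.

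A \emph{position} consists of a contract $C$, nodes $v_j$ matching its procedures,
polynomials $g_j$ with leading term $B^{M+1}$, and a map $h\in H$ defined on the
$v_j$. It describes the records that take the call of $v_j$ from $g_j$ to
\[
g_j+W(v_j)+D\,h(v_j).
\]
We require the domain of $h$ to consist of the $v_j$ and of the cells $P$ pinned
by $C$ on these records. The position is \emph{bad} if, for some $\varepsilon$
that agrees with $h$ on $P$, the contract is false on these records and
$A_\varepsilon$ for infinitely many $B$. By Lemma~\ref{lem:local}, this then holds
for every such $\varepsilon$.

There is a bad position. Take the goal, the roots, and $g_j=B^{M+1}$. Choose $h$
on the roots, then extend it to the pinned cells. We have $W(\rho_1)=W(\rho_2)$,
so the goal fails by (S4).

Now take any bad position. Extend $h$ to the children of the $v_j$ and to the
cells read by the $v_j$. Execute the body of each $v_j$ from $g_j$, letting a read
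of $x$ add $B^{x+1}+Dh(x)$ and a call to a child $u$ add $W(u)+Dh(u)$. By (S3),
the body ends at $g_j+W(v_j)+Dh(v_j)$. All tracked records now have polynomial
values with leading term $B^{M+1}$.

Extend $h$ again, to the cells pinned by every application of a contract to these
records. The domain still has size at most $K$. Let $\varepsilon$ equal $h$ on the
cells of that domain, and $0$ elsewhere. For large $B$ we have described an
execution as in Definition~\ref{def:cp}, on the array $A_\varepsilon$. Its
conclusion is false for infinitely many $B$. Hence one of its finitely many
assumptions is false for infinitely many $B$.

Restricting $h$ to the nodes and pinned cells of that assumption gives a bad
position whose instance is smaller for $\prec$. Repeating this step contradicts
well-foundedness.\qed
\end{proof}

\subsection{Treewidth}

Now let $m=2$. Attach a half-edge to each root of $G_n$. Identify each node, as an
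unknown, with the edge or half-edge above it, and each cell with its edge. The
unknowns are then the edges, and the equation of $v$ involves exactly the edges at
$v$. Degrees are at most $\Delta=d+1$.

Let $E_v$ be the value of $v$ minus the values of its children and of the cells
read by it, with the opposite sign if $v\in T_2(n)$. Every full edge occurs with
opposite signs at its two ends. For a set $X$ of vertices, let $\partial X$
consist of the edges leaving $X$ and the half-edges at $X$. Then
$E_X=\sum_{v\in X}E_v$ is a signed sum of the unknowns in $\partial X$. For the
set $V$ of all vertices, $E_V$ is the value of $\rho_1$ minus that of $\rho_2$.

\begin{lemma}\label{lem:haven}
If $G_n$ has treewidth at least $2K$, there is a $K$-strategy.
\end{lemma}

\begin{proof}
By Seymour and Thomas~\cite{ST}, such a graph has a haven. This gives a map
$\beta$ that assigns to each set $Z$ of at most $2K$ vertices a component of
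$G_n-Z$, with $\beta(Z')\subseteq\beta(Z)$ whenever $Z\subseteq Z'$.

For a set $Y$ of at most $K$ edges, let $Z(Y)$ be the set of their ends. Say that
a total integer assignment has \emph{defect} $z$ if $E_z=1$ and $E_v=0$ for all
$v\ne z$. Let $H$ contain, for each $Y$, the restrictions to $Y$ of the
assignments with a defect in $\beta(Z(Y))$.

The family is nonempty: give $\rho_1$ the value $1$ and all other unknowns the
value $0$. Monotonicity of $\beta$ gives (S1). We get (S3) because the defect is
not in $Z(Y)$, and (S4) because $E_V=1$.

For (S2), let $Y\subseteq Y'$. Join the defect to a vertex of $\beta(Z(Y'))$ by a
path inside $\beta(Z(Y))$. Changing the values along this path by $\pm1$ moves the
defect to its other end. The path uses no edge of $Y$.\qed
\end{proof}

For the converse we need a standard fact about balanced cuts.

\begin{lemma}\label{lem:cut}
Let a multigraph have degree at most $\Delta$ and treewidth at most $\tau$. Give
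its vertices nonnegative weights with total $S>0$, none exceeding $2S/3$. Then
some vertex set $Y$ has weight in $(S/3,2S/3]$ and is joined to its complement by
at most $\Delta(\tau+1)$ edges.
\end{lemma}

\begin{proof}
By duplicating bags, take a rooted tree decomposition with at most two children
per bag, in which each vertex is assigned its own leaf bag containing it. To each
bag associate the set of vertices assigned to leaves below it. Every edge leaving
this set has an end in the bag. Descend from the root to the heavier child until
the weight is at most $2S/3$ for the first time.\qed
\end{proof}

\begin{lemma}\label{lem:build}
If all $G_n$ have treewidth at most $\tau$, there is a contract proof with simple
assertions and arity at most $9\Delta(\tau+1)+2$. It includes a contract stating
that $c_1(n)$ and $c_2(n)$ have equal increments, whatever their initial
accumulators.
\end{lemma}

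\begin{proof}
Put $K=3\Delta(\tau+1)$. Call a nonempty vertex set $X$ \emph{small} if
$|\partial X|\le K$. The set $V$ and all singletons are small.

\smallskip\noindent\emph{Splitting.}
Every small $X$ with $|X|\ge2$ is a disjoint union of two small sets. If
$|\partial X|\le K-\Delta$, split off any vertex. Otherwise
$|\partial X|>2\Delta$. Weight each vertex of $X$ by the number of edges of
$\partial X$ at it, give the other vertices weight $0$, and take $Y$ from
Lemma~\ref{lem:cut}. Both $X\cap Y$ and $X\setminus Y$ have positive weight. Each
has at most $2K/3+\Delta(\tau+1)=K$ boundary edges.

\smallskip\noindent\emph{Describing sets by calls.}
Since a traversal repeats no call, a node is identified by its tree and its call.
Represent an edge by a node and a tag. Tag $0$ denotes the edge above the node.
Tag $i\ge1$, used for nodes of $T_1(n)$, denotes the cell read by the $i$th
statement of the node. Represent a small set $X$ by the lexicographically sorted
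list of the edges of $\partial X$. This list determines $X$: a vertex is in $X$ if
and only if its tree path to the root, including the half-edge, contains an odd
number of listed edges.

If $|X|\ge2$, let $X=X_1\cup X_2$ be the split with the lexicographically first
pair of lists. Let $u_1,\dots,u_q$ be the nodes in these two lists, so
$1\le q\le2K$.

\smallskip\noindent\emph{Contracts.}
A \emph{stage} is either a pair $(X,0)$ with $X$ small, or a triple $(X,j,v)$ with
$X$ small, $|X|\ge2$, $1\le j\le q$, and $v$ equal to $u_j$ or to one of its
ancestors. The \emph{tuple} of a stage consists of
\[
\rho_1,\ \rho_2,\ \text{the nodes in the list of $X$},
\quad\text{followed, if $j\ge1$, by}\quad u_1,\dots,u_{j-1},v.
\]
It has at most $3K+2$ entries. The \emph{shape} of a stage consists of $j$, the
procedure and tree of each entry, and the tags and signs with which the listed
edges occur in $E_X$. There are finitely many shapes. For each shape we take the
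following contract:
\begin{quote}
if the calls form the tuple of a stage of this shape in $G_n$, where $n>0$ is the
index of the first two calls, then $E_X=0$.
\end{quote}
In $E_X$, a node stands for the increment of its record and a cell for its array
entry. The condition is computable, so the assertion is simple. For each procedure
we also take the binary \emph{determinism} contract: equal indices imply equal
increments.

\smallskip\noindent\emph{Verification conditions.}
Order the determinism instances by the greatest height of their calls. Two equal
calls execute the same statements, so their verification condition follows from
determinism of the callees. Put all determinism instances below all other
instances. In every remaining verification condition, tracked records with the
same call then have the same increment.

Instances of the shape contracts that are not stages hold vacuously. For a stage
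there are five cases.
\begin{enumerate}
\item For $(\{v\},0)$, the node $v$ is in the tuple, and executing its body gives
$E_v=0$.
\item For $(X,0)$ with $|X|\ge2$, use $(X,1,\rho)$, where $\rho$ is the root above
$u_1$.
\item For $(X,j,v)$ with $v\ne u_j$, use $(X,j,v')$, where $v'$ is the child of
$v$ towards $u_j$. A record of $v'$ is tracked because the body of $v$ is
executed.
\item For $(X,j,u_j)$ with $j<q$, use $(X,j+1,\rho)$, where $\rho$ is the root
above $u_{j+1}$.
\item For $(X,q,u_q)$, use $(X_1,0)$ and $(X_2,0)$, whose tuples are now
available, and the identity $E_X=E_{X_1}+E_{X_2}$.
\end{enumerate}
Declare the stages used in each case to be $\prec$ the stage being proved. This is
well-founded, since $(|X|,\ 2K-j,\ \text{height of }v)$ decreases
lexicographically.

Stage $(V,0)$ says that the two roots have equal increments. The contract in the
statement and the goal follow from it, and we place their instances above all
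others.\qed
\end{proof}

\begin{theorem}[Contracts]\label{th:tw}
A reordering has a contract proof if and only if the graphs $G_n$ have bounded
treewidth. If their treewidth is at most $\tau$, it has one with simple assertions
and arity at most $9(d+1)(\tau+1)+2$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:game} and~\ref{lem:haven} give necessity, and
Lemma~\ref{lem:build} gives sufficiency.\qed
\end{proof}

\begin{remark}
The index conditions in Lemma~\ref{lem:build} quantify only over nodes and over
lists of bounded length. They are first-order definable from the ancestor
relations of the $T_j(n)$, the expressions in the programs, and the order on $\N$.
Suppose that these are definable in Presburger arithmetic, as they are for nests
of for-loops with affine bounds and addresses. By quantifier elimination, the
contracts are then quantifier-free formulas of linear arithmetic with divisibility
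and array reads.
\end{remark}

\subsection{Comparison with Product Programs}

A \emph{loop} is a traversal whose main procedure calls $p(n,0)$, where $p(n,t)$
reads one cell and calls $p(n,t+1)$ if $t$ is less than the number $N$ of cells,
and does nothing otherwise. An order on the cells is \emph{compatible} with a call
tree if it becomes the reading order after the statements within each node are
suitably permuted.

\begin{lemma}\label{lem:halin}
If one program of a reordering is a loop whose order is compatible with the call
tree $T$ of the other, then $G_n$ has treewidth at most $2d+1$.
\end{lemma}

\begin{proof}
Let $\lambda_0,\dots,\lambda_N$ be the nodes $p(n,0),\dots,p(n,N)$ of the loop.
Execute $T$ with its statements permuted into the order of the loop. We build a
tree decomposition of shape $T$. The bag of $v$ contains $v$ and its children. It
also contains $\lambda_t$ whenever exactly $t$ cells have been read at some point
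before, between or after the statements of $v$. It has at most $2d+2$ elements.

Between two consecutive reads, control moves along edges of $T$. So the bags
containing $\lambda_t$ are connected. If $v$ reads the $(t+1)$st cell, its bag
covers the edges $v\lambda_t$ and $\lambda_t\lambda_{t+1}$. Finally, attach a bag
containing $\lambda_0$ and the root of the loop.\qed
\end{proof}

A statement is \emph{pending} if its node has been entered and the statement has
not been started. A traversal is \emph{iterative} if the number of pending
statements is bounded. This holds for loop nests written with tail recursion.

\begin{corollary}
Every reordering of iterative traversals that has a product proof has a contract
proof. The converse fails.
\end{corollary}

\begin{proof}
By Theorem~\ref{th:prod} the lag is bounded. Run the product constructed there,
and list the nodes in order of entry, roots first. An edge leaving a prefix of
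this list corresponds to a pending call, a pending read, or a cell read by just
one run. So $G_n$ has bounded cutwidth, hence bounded treewidth, and
Theorem~\ref{th:tw} applies.

For the converse, $(\pr{up},\pr{down})$ has lag $2\lfloor n/2\rfloor$. But
swapping the two statements in each node of $\pr{up}$ gives the order of
$\pr{down}$, so Lemma~\ref{lem:halin} and Theorem~\ref{th:tw} give a contract
proof.\qed
\end{proof}

\begin{corollary}
The reordering $(\pr{halves},\pr{thirds})$ has a product proof but no contract
proof. Each of its programs has a contract proof of equivalence with $\pr{up}$.
\end{corollary}

\begin{proof}
The lag is $0$, and the second claim follows from Lemma~\ref{lem:halin}. It
remains to show that the treewidth is unbounded. Suppose that it is bounded.

Weight each node of $T_1(n)$ by the number of cells read by it, and each node of
$T_2(n)$ by $0$. For $n\ge2$, Lemma~\ref{lem:cut} gives a set $Y$ with at most $w$
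outgoing edges, where $w$ is constant. Let $y_j$ count the cells whose reader in
$T_j(n)$ lies in $Y$. Then $n/3<y_1\le2n/3$ and $|y_1-y_2|\le w$.

The indicator function of $Y\cap T_j(n)$ is a signed sum of at most $w+1$
indicator functions of full subtrees. The number of cells below a node differs by
less than $1$ from some $n/2^i$ in $T_1(n)$, and from some $n/3^i$ in $T_2(n)$.
Hence
\[
\frac{y_1}{n}=\sum_a\pm2^{-i_a}+O(1/n)=\sum_b\pm3^{-j_b}+O(1/n),
\]
with at most $w+1$ terms in each sum. Pass to a subsequence on which the numbers
of terms and the signs are constant, and each exponent is constant or tends to
infinity. The limit of $y_1/n$ lies in $[1/3,2/3]$ and in
$\Z[1/2]\cap\Z[1/3]=\Z$, which is impossible.\qed
\end{proof}

In particular, the existence of a contract proof is not transitive. We next
determine what is gained by allowing intermediate programs.

\section{Modular Verification with Auxiliary Runs}\label{sec:aux}

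We use two combinatorial results. Two orders on a finite set define a
\emph{separable} permutation if both are leaf orders of one rooted binary tree, up
to swapping children. The first result is due to Bonnet, Bourneuf, Geniet and
Thomass\'e~\cite[Theorem~1.1]{BBGT}.
\begin{quote}
(F1) For each permutation $\sigma$ there is $k$ such that every permutation
without the pattern $\sigma$ is a product of at most $k$ separable permutations.
\end{quote}
Call an order on a rectangular grid \emph{horizontal} if each row is an interval,
and \emph{vertical} if each column is an interval. Both properties pass to
subgrids, obtained by selecting rows and columns. The second result follows from
the lexicographic Ramsey theorem of Fishburn and Graham~\cite[Theorem~1]{FG}; see
also~\cite{BST}.
\begin{quote}
(F2) For each $\mu$, every linear order on a sufficiently large square grid is
horizontal or vertical on some $\mu\times\mu$ subgrid.
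\end{quote}

\begin{lemma}\label{lem:grid}
Suppose that a reordering avoids no pattern. For any auxiliary programs and any
$K$, some size $n$ admits a $K$-strategy.
\end{lemma}

\begin{proof}
Divide the reads into \emph{layers}. The reads of $c_1$ form one layer, and those
of $c_2$ form another. For each auxiliary program and each $i\le r$, a further
layer consists of the $i$th reads of the cells by that program. The number $\ell$
of layers is independent of $n$.

Each layer orders the cells by time. Cells with no read in that layer are placed
last, in any order. The reads below a node are consecutive in its run. So, in each
layer, the cells read below a given node form an interval.

Since every pattern occurs, we can find arbitrarily large square grids of cells
that $c_1(n)$ reads row by row and $c_2(n)$ reads column by column. Put
$\mu=2\ell K+1$ and apply (F2) once for each remaining layer. We obtain a size $n$
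and a $\mu\times\mu$ grid on which each layer is horizontal or vertical. The layer
of $c_1$ is horizontal and that of $c_2$ is vertical.

A cell of the grid \emph{spoils} its row and its column. A node spoils a row if,
in some horizontal layer, some but not all cells of the row are read below it. It
spoils columns in the same way through the vertical layers. An interval splits at
most two rows of a horizontal order, and at most two columns of a vertical one. So
each unknown spoils at most $2\ell$ rows and $2\ell$ columns. For any set $Y$ of
at most $K$ unknowns, some row and some column are therefore \emph{clean}, that
is, spoiled by no member of $Y$.

Let $\varepsilon$ be an integer function on cells that vanishes off the grid, and
let $z$ be a cell of the grid. Write $\delta_z$ for the indicator function of $z$.
Define a total assignment $f_{\varepsilon,z}$ as follows.
\begin{itemize}
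\item A cell $x$ has value $\varepsilon(x)$.
\item A read of $x$ counts for $\varepsilon(x)+\delta_z(x)$ in a horizontal layer,
and for $\varepsilon(x)$ in a vertical layer.
\item The value of a node is the total count of the reads below it.
\end{itemize}
This assignment satisfies every equation that does not involve $z$, and
$f_{\varepsilon,z}(\rho_1)-f_{\varepsilon,z}(\rho_2)=1$.

Let $H$ contain the restriction of $f_{\varepsilon,z}$ to $Y$ whenever $|Y|\le K$
and the row of $z$ is clean for $Y$. Then $H$ is nonempty and satisfies (S1) and
(S4). It satisfies (S3) because $z\notin Y$.

For (S2), let $Y\subseteq Y'$ with $|Y'|\le K$. Choose $z'$ whose row and column
are both clean for $Y'$. Let $y$ be the cell in the row of $z$ and the column of
$z'$, and put
\[
\varepsilon'=\varepsilon+\delta_y-\delta_{z'}.
\]
Passing from $f_{\varepsilon,z}$ to $f_{\varepsilon',z'}$ changes the horizontal
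counts by $\delta_y-\delta_z$. This function has sum zero and is supported on a
row that is clean for $Y$. The vertical counts and the values of the cells change
by $\delta_y-\delta_{z'}$. This function has sum zero and is supported on a column
that is clean for $Y$. Hence no unknown in $Y$ changes its value, and the
restriction of $f_{\varepsilon',z'}$ to $Y'$ is the required extension.\qed
\end{proof}

We can now state the main result.

\begin{theorem}[Contracts with auxiliary runs]\label{th:aux}
For a reordering, the following are equivalent.
\begin{enumerate}
\item It has a contract proof with finitely many auxiliary runs, each reading
every cell a bounded number of times.
\item It has such a proof with one auxiliary run, simple assertions, and arity at
most $18(d+1)^2+2$, where $d\ge2$ bounds the number of statements per call in
$c_1$ and $c_2$.
\item It avoids a pattern.
\end{enumerate}
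\end{theorem}

\begin{proof}
Clearly 2 implies 1. Lemmas~\ref{lem:game} and~\ref{lem:grid} show that 1
implies~3.

Assume 3. By (F1) there is a constant $k$ such that, for each $n$, the cells admit
orders $<_0,\dots,<_k$ with the following properties. The first and last are the
reading orders of $c_1(n)$ and $c_2(n)$. For each $i\ge1$, the orders $<_{i-1}$
and $<_i$ are compatible with a common binary tree. We repeat an order if fewer
than $k$ factors are needed. Such orders and trees can be computed from $n$ by
exhaustive search.

Let $L_i$ be the loop with order $<_i$. Let $R_i$ be the traversal that recurses
on the $i$th tree and reads the cells at its leaves. These programs execute at
most two statements per call. By Lemma~\ref{lem:halin}, each consecutive pair in
\[
c_1,\ L_0,\ R_1,\ L_1,\ \dots,\ R_k,\ L_k,\ c_2
\]
has treewidth at most $2d+1$. By Lemma~\ref{lem:build}, each pair has a proof of
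equal increments with simple assertions and arity at most $18(d+1)^2+2$. Take the
disjoint union of these proofs.

Let $c_3(n)$ call $L_0(n),R_1(n),\dots,L_k(n)$ in turn. It terminates and reads
each cell $2k+1$ times. Add the goal~(\ref{eq:goal}) for $(c_1,c_2,c_3)$, with its
instances above all others. Its verification condition tracks a record of every
program in the chain. The chain of equal increments gives $s_1'=s_2'$.\qed
\end{proof}

\begin{example}
Every permutation $\sigma$ of $n$ elements is a pattern of
$(\pr{rows},\pr{cols})$ at size $n$: select the cell in row $i$ and column
$\sigma(i)$ for each $i$. So loop interchange has no contract proof, with or
without auxiliary runs. For the same reason, a reordering avoids no pattern
exactly when it contains interchanged grids of every size. These grids are thus
the only obstruction in Theorem~\ref{th:aux}.

A decreasing pattern of length $2l$ forces the lag to be at least $l$. Hence
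interchange has no product proof either. It also follows that every reordering
with a product proof avoids a pattern, so contracts with auxiliary runs subsume
products.

Finally, running $\pr{thirds}$ from right to left leaves its graph with
$\pr{halves}$ unchanged and makes $\pi_n$ decreasing. The lag and the treewidth
are then both unbounded, but the pattern $12$ is avoided. This completes the table
of Fig.~\ref{fig:ex}.\qed
\end{example}

\section{Related Work}\label{sec:related}

\paragraph{Relational Property Verification.}
Lemmas about several calls appear as mutual summaries~\cite{HKLR}, as relational
invariants for Horn clauses~\cite{MF}, and in inductive Horn clause
solving~\cite{Unno}. Our contract proofs follow~\cite{BKPL} in allowing any arity
and in applying contracts to tracked calls.

Shemer et al.~\cite{Shemer} show that the choice of interleaving can decide whether
a linear invariant exists. Alignment completeness~\cite{NBN} ensures that a logic
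can express any given product proof. It leaves open whether a product proof with
restricted assertions exists, which Theorem~\ref{th:prod} settles for reorderings.
D'Osualdo, Farzan and Dreyer~\cite{DFD} show by examples that alignment cannot
reuse relational specifications in all the ways one needs, and provide rules for
overlapping uses and for projection. Theorems~\ref{th:tw} and~\ref{th:aux} measure
the strength of these two principles, as embodied in contract proofs, on our
class. Cheng and Farzan~\cite{CF} construct products of recursive programs and
report a benchmark that escapes their method because two calls must be reordered.
Translation validation treats loop reorderings by a dedicated permutation
rule~\cite{Zuck}. Hetzl and Vierling~\cite{HV} prove unprovability results for a
different restricted form of induction. We know of no earlier characterization of
the equivalences provable by contracts of unbounded arity.

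\paragraph{Width in Proof Complexity and Permutations.}
The closest results are propositional. Chew et al.~\cite{CCSS} observe that
comparing two differently ordered parity computations gives a Tseitin formula, and
derive resolution lower bounds from its treewidth. They rely on the connection
between resolution width and pursuit games on graphs~\cite{GTT}.
Lemma~\ref{lem:haven} is an integer version of that argument. The splitting step
of Lemma~\ref{lem:build} is the greedy technique of Robertson and
Seymour~\cite{RS}, and $G_n$ is essentially the display graph of two
trees~\cite{BL}. Chew and Heule~\cite{CH} obtain short proofs for reordered parity
by sorting in a stronger system.

Those results concern individual finite formulas. Here one finite set of contracts
must work for all sizes, and a quantified contract can inspect the entire array.
Lemmas~\ref{lem:local} and~\ref{lem:game} bridge this gap for the lower bound, and
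the stages of Lemma~\ref{lem:build} do so for the upper bound. The positive half
of Theorem~\ref{th:aux} depends on the factorization theorem of~\cite{BBGT}. Its
negative half needs more than the converse of that theorem, since contracts may
mix calls from all the auxiliary runs at once and need not form a chain.

\section{Conclusion}\label{sec:concl}

For reorderings of an array summation, and for the assertions and rules considered
here, three proof methods correspond to three combinatorial conditions. Products
require bounded lag, contracts require bounded treewidth, and contracts with
auxiliary runs require an avoided pattern. Each condition is also sufficient, with
assertions that are quantifier-free and linear in the data.

The lower bounds do not cover ghost code with arbitrary computations on the data,
data-dependent induction measures, or contracts applied to calls outside the given
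runs. They show that a verifier must go beyond our setting to prove loop
interchange, for instance by one of these means or by a specification function for
sums. Two questions remain open. The first is how fast the number of auxiliary
reads per cell must grow for an $n\times n$ interchange. The second is whether the
conditions of Theorems~\ref{th:tw} and~\ref{th:aux} are decidable for affine loop
nests.

\end{document}
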